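# How Much Symmetry Does It Take to Learn a Linear Dynamical System?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral filtering predicts as well as the best linear dynamical system of any hidden dimension, provided that the transition matrix $A$ is symmetric. We determine what a departure from symmetry costs. Let $\nu$ be the least integer such that at most $\nu$ singular values of $A-A^\top$ exceed $\nu/T$, where $T$ is the horizon. Against systems with $\|A\|\le1$, the minimax regret is $\Theta(\log^3T+\nu\log T)$ for $\nu\le T^{1-\Omega(1)}$, and a polynomial-time algorithm comes within a polylogarithmic factor. Nothing further is assumed about the dimension, the eigenvalues or the eigenvectors. The main step is a matrix approximation theorem: the first $T$ powers of $A$ span, to polynomial accuracy, only $O(\nu+\log^2T)$ dimensions.

## 1 Introduction

A linear dynamical system (LDS) explains a time series through a hidden state that is updated by a fixed matrix $A$. In models of heat flow, electrical networks and random walks, this state is very large and some of its modes hardly decay. Hazan, Singh and Zhang [HSZ17] showed that neither feature obstructs prediction when $A$ is symmetric. Their learner uses polylogarithmically many filters and competes with every such system on arbitrary data. They also observed that their method seems to tolerate some asymmetry in practice.

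Exact symmetry is easily lost, for example by adding one feedback loop or coupling one oscillator to a diffusion. Such a change has low rank, but it can move every eigenvalue off the real line or merge them all into one Jordan block. Guarantees stated in terms of eigenvalues and eigenvectors then give little information.

We ask how the regret depends on the matrix $A-A^\top$ itself. The answer is governed by a single number.

### 1.1 Our contributions

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The **asymmetry index** of $A$ at horizon $T$ is
$$\nu_T(A)=\min\{\nu\in\mathbb Z_{\ge0}:\ \sigma_{\nu+1}(A-A^\top)\le \nu/T\}.$$

**Theorem 1 (Minimax regret; informal).** *Against all systems with $\|A\|\le1$ and $\nu_T(A)\le\nu\le T^{1-\Omega(1)}$, of any hidden dimension, the minimax regret is $\Theta(\log^3T+\nu\log T)$.*

The lower bound uses matrices whose asymmetry has both rank at most $\nu$ and norm at most $\nu/T$. It therefore gives the exact rate for each of the usual measures of asymmetry. In the table, $r$ and $\beta T$ are at most $T^{1-\Omega(1)}$, and $p<\infty$ is fixed.

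| Constraint on $A-A^\top$ | Minimax regret, up to constants |
|---|---|
| rank at most $r$ | $\log^3T+r\log T$ |
| trace norm at most $1$ | $\sqrt T\log T$ |
| Frobenius norm at most $1$ | $T^{2/3}\log T$ |
| Schatten $p$-norm at most $1$ | $T^{p/(p+1)}\log T$ |
| operator norm at most $\beta$ | $\log^3T+\beta T\log T$ |

In particular, asymmetry of rank up to $\log^2T$ does not change the rate at all.

The learner in Theorem 1 is not efficient. We can make it efficient at the cost of more logarithms.

**Theorem 2 (Efficient version; informal).** *A polynomial-time algorithm, given only $T$, has regret $\tilde O(1+\nu_T(A))$ against every system with $\|A\|\le1$.*

Both upper bounds rest on our main technical result.

**Theorem 3 (Approximation; informal).** *If $\|A\|\le1$, then $I,A,\dots,A^T$ lie within $1/\mathrm{poly}(T)$, in operator norm, of a space of dimension $O(\nu_T(A)+\log^2T)$.*

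The point is that the two costs add. A marginally stable system has $\log T$ time scales, and a perturbation of rank $r$ acts on all of them. We show that for a contraction its *total* effect over all scales is still $O(r)$.

### 1.2 Related work

Spectral filtering was extended to general systems in [HLSZZ18], and autoregression was analyzed in [GLSZZ20]. Both have bounds that depend on the hidden dimension. Marsden and Hazan [MH25, MH26] obtain dimension-free bounds for sequences generated by a system whose eigenvalues have restricted arguments. Dogariu, Brahmbhatt and Hazan [DBH25] pay for the conditioning of an observer whose modes are real or decay quickly.

Closest in spirit is the work of Ran-Milo, Assos and Hazan [RAH26]. They pay only for exceptional modes, namely those that are neither stable, real and semisimple nor quickly decaying and semisimple. Every mode can be exceptional while $\nu_T(A)\le2$ (Section 2.2). Our bounds also allow adversarial outputs, as in [HSZ17].

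A single rotation has $\nu_T\le2$, and covering all rotations takes $\Omega(T)$ fixed filters [RJR20]. So the filters behind Theorem 3 must depend on $A$. The quantity $\beta T$ in the table is the classical time–bandwidth product [Sle78].

In numerical linear algebra, a perturbation of rank $r$ can be handled by displacement rank [BT17] or by block rational Krylov spaces [BCKS21]. For one input and one output, these arguments give the product $O(r\log^2T)$ where we obtain a sum. Our proof draws on the phases of a sectorial matrix [WCKQ20], the logarithm of a dissipative operator [GMN99], and Carleman's determinant bound for resolvents. Studying low-rank perturbations through the growth of the resolvent is a theme of [Nev03]. The algorithm combines defensive forecasting [VTS05] with Gaussian mixture martingales [APS11], and its analysis uses the notch filters of [Neh85].

## 2 Preliminaries

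### 2.1 The prediction problem

A system $\Theta=(A,B,C,D,h_0)$ with scalar input and output evolves as
$$h_{t+1}=Ah_t+Bx_t,\qquad o_t=Ch_t+Dx_t,\qquad x_0=0.$$
It is *admissible* if $\|A\|\le1$ and $\|B\|,\|C\|,|D|,\|h_0\|\le T$.

In round $t=1,\dots,T$, the learner sees $x_t\in[-1,1]$, predicts $\hat y_t$, and then sees $y_t$. We assume only that $y_0=0$ and $|y_t-y_{t-1}|\le1$. As in [HSZ17], the comparator $\Theta$ predicts $y_{t-1}+o_t-o_{t-1}$. In terms of the increments
$$g_t=y_t-y_{t-1},\qquad p_t=\hat y_t-y_{t-1},\qquad f_t=o_t-o_{t-1},$$
the regret is
$$\mathrm{Regret}(\Theta)=\|g-p\|^2-\|g-f\|^2.$$
This loss is exp-concave, so the $\Omega(\sqrt T)$ barrier mentioned in [HSZ17, §2.2] does not apply. Polylogarithmic bounds for spectral filtering appear, for example, in [DBH25].

Power series in $z$ act on signals by causal convolution. Let $e$ be the unit impulse at $t=1$, and let $\Delta x_t=x_t-x_{t-1}$. Then
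$$f=G_1e+G_2\Delta x,\qquad G_1=C(I-zA)^{-1}(A-I)h_0,\qquad G_2=D+zC(I-zA)^{-1}B.\tag{1}$$

Throughout, $T$ is sufficiently large, logarithms are natural, and implied constants are absolute unless stated otherwise.

### 2.2 Small asymmetry does not control the spectrum

Let $S$ be symmetric with distinct eigenvalues. By pole placement, a rank-one update $N=S+uv^\top$ can have any real characteristic polynomial, with one Jordan block per eigenvalue. For $0<\gamma<1$, the matrix
$$A=(1-\gamma)I+\gamma N/\|N\|$$
is a contraction with $\nu_T(A)\le2$. It can be a single Jordan block of any size at $1-\gamma$. In even dimension, it can instead have no real eigenvalue.

### 2.3 Blaschke products

For a complex matrix, put $\operatorname{Re}M=(M+M^*)/2$ and $\operatorname{Im}M=(M-M^*)/2i$. A *Blaschke product* of degree $k$ is a function
$$b(z)=\prod_{l=1}^k\frac{z-\alpha_l}{1-\bar\alpha_lz},\qquad|\alpha_l|<1.$$
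It is *real* if its zeros are closed under conjugation. We use von Neumann's inequality: if $\|X\|\le1$ and $F$ is analytic on the closed unit disk, then $\|F(X)\|\le\max_{|z|\le1}|F(z)|$.

## 3 The algorithm

The algorithm keeps its errors uncorrelated with band-pass filtered copies of the inputs and of its own predictions. Fix large constants $c_1,c_2,c_3$, with $c_2$ an integer, and set
$$\ell=\lceil c_1\log T\rceil,\qquad \varrho=(1-1/T)e^{-1/T}.$$

For each power of two $n<2T$, cut the unit circle into $c_2n$ equal *cells*. A *band* $I$ is a run of consecutive cells at one level $n$, possibly all of them. We write $|I|$ for its number of cells. There are $O(T^2)$ bands.

A cell with center $w_0$ has $2\ell$ filters. For $0\le j<\ell$, let $\phi$ equal $(n(w-w_0))^j$ on the cell and zero elsewhere. The filters are the real and imaginary parts of $(\varrho^{-t}\hat\phi(t))_{0\le t<T}$, where $\hat\phi$ denotes Fourier coefficients.

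Convolve each filter of each cell of $I$ with each of the signals $e$, $\Delta x$ and $p$, and multiply by $T^{c_3}$. This gives a feature vector $X_t^I\in\mathbb R^{6\ell|I|}$. Define
$$V_t^I=\mathrm{Id}+\sum_{\tau\le t}X_\tau^I(X_\tau^I)^\top,\qquad s_t^I=\sum_{\tau\le t}(g_\tau-p_\tau)X_\tau^I,$$
$$\Phi_t=\operatorname*{average}_I\ \det(V_t^I)^{-1/2}\exp\Big(\tfrac12(s_t^I)^\top(V_t^I)^{-1}s_t^I\Big).$$
Given the past and $x_t$, this is an explicit function $\Phi_t(p_t,g_t)$.

> **Algorithm 1.** In round $t$, let $\Lambda(p)=\log\Phi_t(p,1)-\log\Phi_t(p,-1)$.
>
> 1. If $\Lambda(1)\ge0$, set $p_t=1$.
> 2. Otherwise, if $\Lambda(-1)\le0$, set $p_t=-1$.
> 3. Otherwise, find $p_t\in[-1,1]$ with $|\Lambda(p_t)|\le1/T$ by bisection.
> 4. Predict $\hat y_t=y_{t-1}+p_t$.

All features are polynomially bounded and $V_t^I\succeq\mathrm{Id}$. Hence $\Lambda$ is $\mathrm{poly}(T)$-Lipschitz, and the algorithm runs in polynomial time.

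## 4 Analysis

We first give the formal statements.

**Theorem 1.**

*(i) There is a learner with $\mathrm{Regret}(\Theta)=O(\log^3T+\nu_T(A)\log T)$ on every sequence, simultaneously for all admissible $\Theta$.*

*(ii) Fix $\delta>0$ and an integer $0\le\nu\le T^{1-\delta}$. For every learner, there are a sequence and a system on which its expected regret is $\Omega_\delta(\log^3T+\nu\log T)$. The system satisfies $\|A\|,\|B\|,\|C\|\le1$, $D=0$, $h_0=0$, and*
$$\operatorname{rank}(A-A^\top)\le\nu,\qquad\|A-A^\top\|\le\nu/T.$$

**Theorem 2.** *On every sequence, Algorithm 1 has $\mathrm{Regret}(\Theta)=O(\log^7T+\nu_T(A)\log^6T)$ for all admissible $\Theta$.*

**Theorem 3.** *Let $0<\gamma,\varepsilon\le1/2$. Let $X$ be a real square matrix with $\|X\|\le1-\gamma$ and $\sigma_{r+1}(X-X^\top)\le\theta$. There is a real Blaschke product $b$ with $\|b(X)\|\le\varepsilon$ and*
$$\deg b=O\left(r+\Big(\log\frac1\gamma+\frac\theta\gamma\Big)\log\frac1{\gamma\varepsilon}\right).$$

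Sections 4.1 and 4.2 prove Theorem 3, and Section 4.3 derives Theorem 1(i). The lower bound is in Section 5, and Theorem 2 is proved in the appendix.

### 4.1 Sharing the asymmetry among time scales

Taking a logarithm spreads the time scales evenly along the real line. It does not preserve low rank, but the first lemma shows that a trace bound survives.

**Lemma 4.1.** *Let $\operatorname{Re}M\succ0$ and $0\le\phi<\pi/2$. Suppose that $Q=\operatorname{Im}(e^{-i\phi}M)$ has at most $r$ positive eigenvalues. Then $\operatorname{Im}\log M\preceq\phi I+P$ for some $P\succeq0$ with $\operatorname{tr}P\le\pi r/2$.*

*Proof.* The matrix $N=e^{-i\phi}M$ has no eigenvalue in $(-\infty,0]$. The formula $\log N=\int_0^\infty[(1+t)^{-1}I-(t+N)^{-1}]\,dt$ gives
$$\operatorname{Im}\log M-\phi I=-\int_0^\infty\operatorname{Im}(t+N)^{-1}dt.\tag{2}$$
Put $R_t=\operatorname{Re}M+t\cos\phi\,I\succ0$, so that
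$$t+N=\frac{R_t+\sin\phi\,Q}{\cos\phi}+iQ.$$

Apply Rellich's theorem to the analytic Hermitian family $R_t^{-1/2}QR_t^{-1/2}$. It gives real numbers $\mu_j(t)$ and a basis $w_j(t)$, analytic in $t$, with
$$Qw_j=\mu_jR_tw_j,\qquad w_j^*R_tw_l=\delta_{jl}.$$
Differentiating the first relation and pairing it with $w_j$ yields
$$\mu_j'=-\cos\phi\;\mu_j\|w_j\|^2.\tag{3}$$
So each $\mu_j$ keeps its sign. By Sylvester's law of inertia, at most $r$ of them are positive.

Let $m_j=(1+\mu_j\sin\phi)/\cos\phi+i\mu_j$. Then $(t+N)^{-1}=\sum_jm_j^{-1}w_jw_j^*$, and therefore
$$-\operatorname{Im}(t+N)^{-1}\preceq\sum_{\mu_j>0}\frac{\mu_j}{|m_j|^2}\,w_jw_j^*.$$
Let $P$ be the integral of the right side. When $\mu_j>0$, we have $|m_j|^2\ge\cos^{-2}\phi+\mu_j^2$. By (3), each such index contributes
$$\int_0^\infty\frac{-\mu_j'\,dt}{\cos\phi\,|m_j|^2}\le\int_0^\infty\frac{\cos\phi\,d\mu}{1+\mu^2\cos^2\phi}=\frac\pi2$$
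to $\operatorname{tr}P$. The claim now follows from (2). ∎

The second lemma turns such a bound into a budget for the growth of the resolvent.

**Lemma 4.2.** *Let $L=H+iK_0+iK_1$, where $H,K_0,K_1$ are Hermitian and $\|K_0\|\le\pi/4$. Suppose that all eigenvalues of $L$ lie in $|\operatorname{Im}u|\le0.9$. There is a positive measure $\mu$ on $\mathbb R$, of mass $O(\|K_1\|_F^2)$, such that*
$$\log\|(L-u)^{-1}\|\le O(1)+m(\operatorname{Re}u),\qquad m(\xi):=\int\frac{d\mu(\lambda)}{1+(\xi-\lambda)^2},$$
*whenever $1.1\le|\operatorname{Im}u|\le2$.*

*Proof.* We treat the upper half-plane. The lower one is symmetric, and we add the two measures.

Let $L_0=H+iK_0$. For $\operatorname{Im}u\ge0.9$,
$$(L_0-u)^{-1}=(H-u)^{-1}\big(I+iK_0(H-u)^{-1}\big)^{-1},$$
and the last factor has norm at most $8$. Write $L-u=(I+Z)(L_0-u)$ with $Z(u)=iK_1(L_0-u)^{-1}$. If $(\lambda_l,v_l)$ are orthonormal eigenpairs of $H$, then
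$$\|Z(u)\|_F^2\le64\sum_l\frac{\|K_1v_l\|^2}{|u-\lambda_l|^2}.\tag{4}$$

On $\operatorname{Im}u>0.9$ the matrix $I+Z$ is invertible. So $\log\det(I+Z)-\operatorname{tr}Z$ has an analytic branch there that is $O(|u|^{-2})$ at infinity, with a constant that may depend on $L$. Let $\psi$ be its real part. If $s_i$ are the singular values of $I+Z$, then
$$\|Z\|_F^2-2\psi=\sum_i(s_i^2-1-\log s_i^2).$$
Every term is nonnegative. This gives Carleman's inequalities
$$2\psi\le\|Z\|_F^2,\qquad 2\log\|(I+Z)^{-1}\|\le1+\|Z\|_F^2-2\psi.\tag{5}$$

By Cauchy's theorem, $\int_{\mathbb R}\psi(\lambda+i)\,d\lambda=0$. Hence (4) and (5) imply
$$\int|\psi(\lambda+i)|\,d\lambda=2\int\psi_+(\lambda+i)\,d\lambda=O(\|K_1\|_F^2).$$
For $1.1\le\operatorname{Im}u\le2$, Poisson's formula gives
$$|\psi(u)|\le O(1)\int\frac{|\psi(\lambda+i)|\,d\lambda}{1+(\operatorname{Re}u-\lambda)^2}.$$
Insert this and (4) into the second inequality of (5). The lemma follows, with $\mu$ a constant multiple of $|\psi(\lambda+i)|\,d\lambda+\sum_l\|K_1v_l\|^2\delta_{\lambda_l}$. ∎

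### 4.2 Proof of the approximation theorem

We may increase $\theta$ so that $\theta\ge\gamma$. If $\theta>1/300$, a power of $z$ suffices. Assume from now on that $\theta\le1/300$.

**Step 1: the logarithm.** Put
$$\rho=1-\theta,\qquad Y=\rho X,\qquad M=(I-Y)(I+Y)^{-1}.$$
Then $L:=\log M=F(X)$, where $F(z)=\log\frac{1-\rho z}{1+\rho z}$. We have
$$(I+Y)^\top M(I+Y)=(I-Y^\top Y)+(Y^\top-Y).$$
The real part of the right side is at least $\theta I$, and its imaginary part has at most $r$ eigenvalues above $\theta$. Thus $\operatorname{Re}M\succ0$, and $\operatorname{Im}M-\operatorname{Re}M$ has at most $r$ positive eigenvalues. So Lemma 4.1 applies with $\phi=\pi/4$. It also applies with $r=0$ and some $\phi<\pi/2$.

Since $L$ is real, $\operatorname{Im}L$ has a spectrum symmetric about zero. Clip its eigenvalues to $[-\pi/4,\pi/4]$ to define $K_0$, and let $K_1$ be the remainder. The two applications of the lemma give
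$$L=H+iK_0+iK_1,\qquad\|K_0\|,\|K_1\|\le\pi/4,\qquad\|K_1\|_{\rm tr}\le\pi r.\tag{6}$$
In particular, $\|K_1\|_F^2=O(r)$.

**Step 2: removing outlying eigenvalues.** Call an eigenvalue $\lambda$ of $X$ *outlying* if $|\operatorname{Im}F(\lambda)|>0.9$. In a Schur basis for $X$, the numbers $\operatorname{Im}F(\lambda)$ form the diagonal of $K_0+K_1$. Each outlying eigenvalue thus gives a diagonal entry of $K_1$ of modulus above $0.1$. By (6), there are $O(r)$ of them, counted with multiplicity.

Let $b_1$ be the real Blaschke product with these zeros. Order the Schur basis so that they come first:
$$X=\begin{pmatrix}X_1&*\\0&X_2\end{pmatrix}.$$
Since $b_1(X_1)=0$, the first block column of the contraction $b_1(X)$ vanishes. Hence, for every Blaschke product $b'$,
$$\|b_1(X)b'(X)\|\le\|b'(X_2)\|.\tag{7}$$

The matrix $F(X_2)$ is a compression of $L$, so it inherits (6) and satisfies the hypotheses of Lemma 4.2. Let $m$ be the resulting function. It varies by a bounded factor over bounded distances, and
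$$\sum_{j\in\mathbb Z}m(j)=O(r).\tag{8}$$

**Step 3: the resolvent of $X_2$.** On the unit disk, use the coordinates
$$\zeta=\frac{1-z}{1+z}=e^{\xi+i\eta},\qquad|\eta|\le\pi/2.$$
Let $J=\lfloor\log(1/(30\theta))\rfloor-1\ge1$ and $\tau=(1-\rho)/(1+\rho)\le\theta$. Since
$$e^{F(z)}=\zeta\,\frac{1+\tau/\zeta}{1+\tau\zeta},$$
we have $|F(z)-(\xi+i\eta)|\le0.1$ whenever $|\xi|\le J+1$.

Divided differences of $F$ on the closed disk are bounded by $2/\theta$. Von Neumann's inequality therefore gives
$$\|(X_2-z)^{-1}\|\le(2/\theta)\,\|(F(X_2)-F(z))^{-1}\|.$$
So the resolvent exists on the set $|\xi|\le J+1$, $|\eta|\ge1.2$. On that set, for a suitable constant $c\geq0$,
$$U:=\log\|(X_2-z)^{-1}\|-\log(1/\gamma)-c\ \le\ O(m(\xi)).$$
On the unit circle, where $|\eta|=\pi/2$, we have the stronger bound $U\le0$.

We interpolate between these two bounds. Put $\kappa=\pi/2-|\eta|$ and fix $|\xi_0|\le J$. Consider either of the two rectangles $|\xi-\xi_0|\le1$, $0\le\kappa\le\pi/2-1.2$. The harmonic function $(\xi-\xi_0)^2-\kappa^2+4\kappa$ is nonnegative on the side $\kappa=0$ and at least $1$ on the other three sides. Since $U$ is subharmonic, the maximum principle gives $U\le O(m(\xi_0))\,\kappa$ on the line $\xi=\xi_0$. As $\cos\eta\ge2\kappa/\pi$, we conclude that
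$$\|(X_2-z)^{-1}\|\le O(1/\gamma)\,e^{O(m(\xi))\cos\eta}\quad\text{on }\ \mathcal S:=\{|\xi|\le J,\ |\eta|\ge1.2\}.\tag{9}$$

**Step 4: placing the remaining zeros.** Let $\beta_j$ be the Blaschke factor vanishing at the real point $\zeta=e^j$. Then
$$|\beta_j(z)|=\left(\frac{\cosh(\xi-j)-\cos\eta}{\cosh(\xi-j)+\cos\eta}\right)^{1/2}\le\exp\left(-\frac{\cos\eta}{\cosh(\xi-j)}\right).\tag{10}$$
The region $\mathcal G=\{|z|<1-\gamma/2\}\setminus\mathcal S$ contains the spectrum of $X_2$, and its boundary has length $O(1)$. For a large constant $c'$, define
$$b_2=\prod_{|j|\le J}\beta_j^{\lceil c'm(j)\rceil},\qquad b_3=(\beta_{-J}\beta_J)^{\lceil\theta/\gamma\rceil}\prod_{|j|\le J}\beta_j.$$

The product $b_2$ cancels the growth of the resolvent:
$$|b_2(z)|\,\|(X_2-z)^{-1}\|=O(1/\gamma)\qquad(z\in\partial\mathcal G).$$
On $\mathcal S$ this follows from (9) and (10), using the integer $j$ nearest to $\xi$. On $|z|=1-\gamma/2$ it follows from $\|X_2\|\le1-\gamma$.

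The product $b_3$ has modulus at most $e^{-\Omega(1)}$ on $\overline{\mathcal G}$. If $|\xi|\le J$ and $|\eta|\le1.2$, use (10) with the nearest $j$. If $\xi\le-J$, use the factors $\beta_{-J}$ and the bound
$$\frac{\cos\eta}{\cosh(\xi+J)}\ge e^J\operatorname{Re}\zeta=e^J\frac{1-|z|^2}{|1+z|^2}=\Omega(\gamma/\theta).$$
The case $\xi\ge J$ is symmetric.

Cauchy's formula over $\partial\mathcal G$ now gives $\|(b_2b_3^N)(X_2)\|\le O(1/\gamma)e^{-\Omega(N)}$. This is at most $\varepsilon$ for some $N=O(\log\frac1{\gamma\varepsilon})$. Take $b=b_1b_2b_3^N$ and apply (7). By (8),
$$\deg b=O\big(r+N(J+\theta/\gamma)\big),$$
which proves Theorem 3. ∎

### 4.3 From approximation to low regret

Let $\nu=\nu_T(A)$ and $1/T\le\gamma\le(\log T)/T$. Apply Theorem 3 to $X=(1-\gamma)A$, with $r=\nu$, $\theta=\nu/T$, and $\varepsilon=T^{-c}$ for a large constant $c$. Let $\alpha_1,\dots,\alpha_k$ be the zeros of $b$.

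Telescoping the scalar identity
$$1-\frac{w-\bar\alpha}{1-\alpha w}\cdot\frac{\lambda-\alpha}{1-\bar\alpha\lambda}=\frac{(1-|\alpha|^2)(1-w\lambda)}{(1-\alpha w)(1-\bar\alpha\lambda)}$$
over the zeros gives the Takenaka–Malmquist expansion
$$(I-wX)^{-1}=\sum_{l=1}^k\varphi_l(w)M_l+b(w)\,b(X)(I-wX)^{-1},\tag{11}$$
where
$$\varphi_l(w)=\frac1{1-\alpha_lw}\prod_{j<l}\frac{w-\bar\alpha_j}{1-\alpha_jw},\qquad M_l=\frac{1-|\alpha_l|^2}{I-\bar\alpha_lX}\prod_{j<l}\frac{X-\alpha_j}{I-\bar\alpha_jX}.$$
Here $\|M_l\|\le2$. On $|w|\le1$, the last term of (11) has norm at most $\varepsilon/\gamma$. The sum therefore has norm at most $2/\gamma$ there. Its Taylor coefficients are real because $b$ is real.

Substitute $w=z/(1-\gamma)$, and note that $(1-\gamma)^{-T}\le T^2$. For $t\le T$, the coefficient of $z^t$ in the sum is within $T^3\varepsilon$ of $A^t$. Replacing $(I-zA)^{-1}$ in (1) by this sum thus changes the comparator's total loss by at most $1$, on every sequence.

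*Proof of Theorem 1(i).* Take $\gamma=(\log T)/T$, so that $k=O(\nu+\log^2T)$. This also proves the informal version of Theorem 3.

The approximating comparator is determined by the $3k+1$ numbers
$$\alpha_l,\qquad CM_lB,\qquad CM_l(A-I)h_0,\qquad D,$$
all of which are polynomially bounded. By Cauchy's estimate on $|w|=1-1/T$, its predictions are $\mathrm{poly}(T)$-Lipschitz in these numbers. Round them to a grid of inverse polynomial mesh, take real parts of the predictions, and clip to $[-1,1]$. This gives a fixed set $\mathcal N_k$ of $T^{O(k)}$ experts, one of which has loss at most $2$ more than $\Theta$.

Run exponential weights on the union of the sets $\mathcal N_k$ for $k=O(T)$, giving each member of $\mathcal N_k$ prior weight $2^{-k}/|\mathcal N_k|$. Squared loss on $[-1,1]$ is $1/8$-exp-concave. Hence the regret to an expert of prior weight $\pi_0$ is at most $8\log(1/\pi_0)$ [CL06, §3.3]. This is $O(k\log T)$. ∎

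## 5 Lower bounds

We use a standard information-theoretic reduction.

**Lemma 5.1.** *Fix the inputs, and let $\mathcal F\subset[-\frac12,\frac12]^T$ be a finite set of comparator increment sequences. Suppose that $\|f-f'\|^2\ge8\log(2|\mathcal F|)$ for distinct $f,f'\in\mathcal F$. Then every learner has worst-case expected regret at least $\frac38\log|\mathcal F|-1$.*

*Proof.* Draw $f$ uniformly from $\mathcal F$, and draw independent $g_t\in\{\pm1\}$ with means $f_t$. Let $\bar f_t$ be the posterior mean of $f_t$ before round $t$. The expected regret is at least $\sum_t\mathbb E(f_t-\bar f_t)^2$.

The KL divergence between signs with means $f_t$ and $\bar f_t$ is at most $\frac43(f_t-\bar f_t)^2$. By the chain rule, the regret is at least $\frac34I(f;g)$.

By Hoeffding's inequality, nearest-neighbor decoding prefers a given $f'$ to $f$ with probability at most $e^{-\|f-f'\|^2/8}$. It therefore errs with probability at most $1/2$. Fano's inequality gives $I(f;g)\ge\frac12\log|\mathcal F|-\log2$. ∎

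### 5.1 Real modes

Let $H=(\log T)/1000$ and $N=\lfloor H\log T/4\rfloor$. For $1\le i\le N$, set
$$\lambda_i=T^{-1/4}e^{-i/H}\ge T^{-1/2},\qquad\alpha_i=\frac{1-\lambda_i}{1+\lambda_i}.$$
Use $A=\operatorname{diag}(\alpha_i)$ and the input $x_t=1$. Whenever $|w_i|\le1/(2N)$, there are $B,C$ of norm at most $1$ for which $f_1=0$ and $f_t=\sum_iw_i\alpha_i^{t-2}$ for $t\ge2$.

The infinite sequences $(\alpha_i^t)_{t\ge0}$ have the Cauchy Gram matrix $\Gamma_{ij}=1/(1-\alpha_i\alpha_j)$. Its inverse satisfies
$$(\Gamma^{-1})_{ii}=(1-\alpha_i^2)\prod_{j\ne i}\coth^2\frac{|i-j|}{2H}\le4T^{-1/4}e^{\pi^2H},$$
where we used $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$. Thus $\Gamma\succeq I/\operatorname{tr}\Gamma^{-1}\succeq2T^{1/5}I$. Truncating at the horizon changes $\Gamma$ by only $e^{-\Omega(\sqrt T)}$.

Let each $w_i$ range over the multiples of $T^{-1/20}$ in its interval. Distinct sequences are then at squared distance at least $T^{1/10}$, and $\log|\mathcal F|=\Theta(\log^3T)$. Lemma 5.1 gives regret $\Omega(\log^3T)$.

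### 5.2 Slow rotations

We may now assume $\nu\ge\log^2T$. Put $k=\lfloor\nu/80\rfloor$ and $s=\lfloor T/(6k)\rfloor$. Let $A$ be the direct sum of the plane rotations by
$$\omega_j=\frac{2\pi j}{4ks},\qquad k<j\le2k.$$
Then $A-A^\top$ has rank $2k\le\nu$ and norm at most $2\pi/s\le\nu/T$.

Let the input consist of $k$ constant blocks of length $s$, with signs $\epsilon_0,\dots,\epsilon_{k-1}$, followed by zeros. For $\|w\|_1\le1$, there are $B,C$ of norm at most $1$ for which
$$f=\sum_jw_j\phi_j,\qquad\phi_j(t)=\sum_{\tau<t}\cos\big((t-1-\tau)\omega_j\big)\Delta x_\tau.$$

Consider the sums $S_j=\sum_l\epsilon_le^{ils\omega_j}$ with random signs. With probability $1-o(1)$, all their partial sums are $O(\sqrt{k\log T})$. By the Paley–Zygmund inequality, each $|S_j|$ is at least $\sqrt k/2$ with probability at least $3/16$. So we can fix signs for which the partial sum bound holds and $k'\ge k/10$ indices have $|S_j|\ge\sqrt k/2$. Set $w_j=0$ for the other indices.

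Now $\|\phi_j\|_\infty=O(\sqrt{k\log T})$. After the input ends, each retained $\phi_j$ is a sinusoid of amplitude $|1-e^{is\omega_j}||S_j|=\Omega(\sqrt k)$. These sinusoids are orthogonal over the next $4ks=\Omega(T)$ rounds. Hence
$$\|f-f'\|^2=\Omega(kT)\,\|w-w'\|^2.$$

Consider the cube $|w_j|\le c/(k\log T)$, for a small constant $c$. By Hoeffding's inequality, $\|f\|_\infty\le1/2$ on at least half of its volume. By comparison of volumes, this part contains a $(\log T)/\sqrt T$-separated set of size
$$\Big(\Omega\big(\sqrt{T/k}\,/\log^2T\big)\Big)^{k'}=T^{\Omega(\delta k)}.$$
Keep at most $T^k$ of these points. The corresponding sequences are at squared distance $\Omega(k\log^2T)$, so Lemma 5.1 gives regret $\Omega_\delta(\nu\log T)$. This completes the proof of Theorem 1. ∎

The table in Section 1.1 follows directly. For instance, Schatten $p$-norm at most $1$ implies $\sigma_j\le j^{-1/p}$, so $\nu_T\le\lceil T^{p/(p+1)}\rceil$. Conversely, the systems of Theorem 1(ii) have Schatten $p$-norm at most $\nu^{1+1/p}/T$.

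## 6 Conclusion

Symmetry is the case $\nu=0$ of a quantitative law: each unit of the asymmetry index costs $\Theta(\log T)$ regret, regardless of the hidden dimension. Theorem 3 does not involve $B$ or $C$. Consequently, both upper bounds extend to $n$ inputs and $m$ outputs, for $m,n\le T$, with an extra factor $mn$, by treating each output separately.

We have not shown that the exact minimax rate can be attained in polynomial time. We also leave open the logarithmic factor when $\nu=T^{1-o(1)}$.

## Appendix A: Proof of the regret bound for Algorithm 1

We first show that the learner's error has small correlation with the features of any one band. We then split $f-p$ into nearly orthogonal pieces, each belonging to one band.

### A.1 Controlling one band

**Lemma A.1.** *For every band $I$ and coefficient vector $\vartheta$, the signal $v_t=\langle\vartheta,X_t^I\rangle$ satisfies*
$$\langle g-p,v\rangle^2\le O(\ell|I|\log T)\,(\|v\|^2+\|\vartheta\|^2).$$

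*Proof.* The term of $\Phi_t$ belonging to $I$ equals
$$\mathbb E_{\omega\sim N(0,\mathrm{Id})}\exp\sum_{\tau\le t}\Big((g_\tau-p_\tau)\langle\omega,X^I_\tau\rangle-\tfrac12\langle\omega,X^I_\tau\rangle^2\Big).$$
The vector $X_t^I$ does not depend on $g_t$. So Hoeffding's lemma gives, for every $p\in[-1,1]$,
$$\tfrac{1+p}2\,\Phi_t(p,1)+\tfrac{1-p}2\,\Phi_t(p,-1)\le\Phi_{t-1}.$$
In each case of the algorithm, it follows that $\Phi_t(p_t,\pm1)\le e^{1/T}\Phi_{t-1}$. By convexity, the same bound holds for all $g_t\in[-1,1]$. Thus $\Phi_T\le e$, and
$$(s_T^I)^\top(V_T^I)^{-1}s_T^I\le O(\log T)+\log\det V_T^I=O(\ell|I|\log T).$$
Apply the Cauchy–Schwarz inequality in the norm defined by $V_T^I$. ∎

### A.2 A causal partition of unity

Use (11) with $\gamma=1/T$, so that $k=O(\nu\log T+\log^2T)$. Replace the comparator by its approximation, and change variables to $w=z/\varrho$. Each $G\in\{G_1,G_2\}$ now has the form $P/Q$, where
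$$Q(w)=\prod_{l=1}^k(1-\alpha_lw),\qquad|\alpha_l|<1,\qquad\deg P\le k,$$
after rescaling the $\alpha_l$. Moreover, $|G|\le W=\mathrm{poly}(T)$ on $|w|\le e^{1/T}$. We may assume $4\ell k\le T$, since the regret never exceeds $4T$.

**Lemma A.2.** *For each $n\ge\ell k$, there is a function $u_n$, analytic on $|w|\le e^{1/n}$, with the following properties:*

1. *$|u_n|\le e^{1/\ell}$ on that disk.*
2. *$(1-u_n^\ell)G$ is analytic and $O(W)$ on that disk.*
3. *$\|u_n\|_{L^2}^2=O(\ell k/n)$ on the unit circle.*

*Proof.* Put $R=e^{1/n}$ and $S=e^{1/\ell}$, and define
$$a(w)=\Big(\frac{1+R^{-2}}2\Big)^k\frac{Q(w)}{Q(w/R^2)},\qquad u_n=\frac{1-a}{1-a/S^2}.$$
By the maximum principle outside the unit disk, both $|Q(w)|$ and $|P(w)|/W$ are at most $\prod_l|w-\bar\alpha_l|$ for $|w|\ge1$. On $|w|=R$, we have $|w-\bar\alpha_l|=R\,|1-\alpha_lw/R^2|$. Hence, throughout $|w|\le R$,
$$|a|\le\cosh^k(1/n)\le S,\qquad|aG|\le SW.$$

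As a function of $a$, the expression for $u_n$ maps the disk $|a|\le S$ to itself and equals $1$ at $a=0$. This gives the first property. It also shows that $(1-u_n^\ell)/a$ is analytic and bounded by $1+e$, which gives the second.

On the unit disk, each of the $k$ factors of $a$ has modulus at most $1$. So $u_n$ lies in the disk with diameter $[0,2]$, where $|u_n|^2\le2\operatorname{Re}u_n$. Since $a(0)\ge e^{-k/n}$,
$$\|u_n\|_{L^2}^2\le2u_n(0)\le\frac{2k/n}{1-S^{-2}}=O(\ell k/n).\qquad∎$$

Choose powers of two $n_0\in[\ell k,2\ell k)$ and $n_1\in[T,2T)$. Set $u_{n_0/2}=1$ and redefine $u_{n_1}=0$. Both choices satisfy the three properties. For powers of two $n$ with $n_0\le n\le n_1$, let
$$\psi_n=u_{n/2}^\ell-u_n^\ell.$$
Then $\sum_n\psi_n=1$. On $|w|\le e^{1/n}$, the functions $\psi_n$ and $\psi_nG$ are analytic and are bounded by $O(1)$ and $O(W)$ respectively.

### A.3 Splitting into bands

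Call a cell at level $n$ *active* if $|u_n|$ or $|u_{n/2}|$ exceeds $1/2$ somewhere in the closed sector joining the cell to the origin. On the other sectors, $|\psi_n|\le2^{1-\ell}$.

By Cauchy's estimate, both functions are $O(n)$-Lipschitz on the unit disk. So, for $c_2$ large, one of their radial maximal functions exceeds $1/4$ on the whole of an active cell. The Hardy–Littlewood inequality bounds the $L^2$ norm of the radial maximal function by a constant times the $L^2$ norm on the circle. By property 3, each level therefore has $O(\ell k)$ active cells.

Let $\mathcal I$ be the collection of maximal runs of active cells, over all levels. Then
$$\sum_{I\in\mathcal I}|I|=O(\ell k\log T).\tag{12}$$
For a band $I\in\mathcal I$ at level $n$, let $\psi_I$ be the part of $\psi_n\mathbf 1_I$ with nonnegative Fourier indices.

Call an error *negligible* if it is at most $2^{-\ell}\,\mathrm{poly}(T)$, with an exponent independent of $c_1$. For $j\ge1$, the Fourier coefficient of $\psi_n\mathbf 1_I$ at $-j$ is
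$$\frac1{2\pi i}\int_I\psi_n(w)w^{j-1}dw.$$
If $I$ is the whole circle, this vanishes. Otherwise, deform the path to the two radii through the ends of $I$. These lie in inactive sectors, so the coefficient is $O(2^{-\ell}/j)$. Thus $\psi_I=\psi_n\mathbf 1_I$ and $\sum_I\psi_I=1$, both up to negligible errors in $L^2$.

On each cell, the Taylor polynomials of $\psi_n$ and $\psi_nG$ of degree $\ell-1$ have negligible error. Their coefficients in the powers of $n(w-w_0)$ are polynomially bounded. Now put $v=f-p$. The real part of
$$\psi_Iv=(\psi_IG_1)e+(\psi_IG_2)\Delta x-\psi_Ip$$
is therefore negligibly close to a signal $v^I_t=\langle\vartheta_I,X^I_t\rangle$. For $c_3$ large, $\sum_I\|\vartheta_I\|^2\le1$.

Let $\tilde v(w)=\sum_{t\le T}v_t\varrho^tw^t$. Since $\varrho^{-T}=O(1)$, Parseval's identity gives
$$\|\psi_Iv\|\le O(1)\,\|\psi_I\tilde v\|_{L^2}\le O(1)\,\|\mathbf 1_I\tilde v\|_{L^2}+\text{negligible}.$$
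The bands of one level are disjoint, and there are $O(\log T)$ levels. Hence, for $c_1$ large,
$$\Big\|v-\sum_Iv^I\Big\|\le\frac1T,\qquad\sum_I\|v^I\|^2\le O(\log T)\|v\|^2+1.\tag{13}$$

### A.4 Completing the proof

Sum Lemma A.1 over $\mathcal I$, using the Cauchy–Schwarz inequality with (12) and (13):
$$\langle g-p,v\rangle\le1+\sqrt{O(\ell^2k\log^2T)}\;\sqrt{O(\log T)\|v\|^2+2}.$$
The regret equals $2\langle g-p,v\rangle-\|v\|^2$. Maximizing over $\|v\|$ bounds it by
$$O(\ell^2k\log^3T)=O(\nu\log^6T+\log^7T).$$
This proves Theorem 2. ∎
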